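\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{The Freedom Ratio 3/2 in Nonconvex Affine Matrix Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine matrix rank minimization (AMRM) problem is usually replaced by the minimization of a surrogate. The $TL_\alpha^\epsilon$ surrogate of Cui, Peng, Li, Jia and Wen tends to the rank as its parameters tend to zero, while always growing like a square root at the origin. We ask how many generic measurements ensure that this surrogate, with small parameters, solves (AMRM) whenever the minimum rank is at most $r$. Uniform recovery guarantees require injectivity, which generically takes about $2N$ measurements, where $N=r(m+n-r)$. We first prove that, for $3r\le m\le n$ and more than $N$ measurements, the exact answer is $\lfloor(3N-1)/2\rfloor$. For growth of order $1/k$ at the origin, the ratio $3/2$ becomes $1+1/k$. Next, we show that the same number governs the adaptive thresholding algorithm attached to the surrogate. From this number on, every rank-$r$ solution attracts the iteration locally when $\alpha<1/2$ and $\epsilon$ is small. Below it, a unique solution can be unstable for all parameters. Finally, for Gaussian measurements of square matrices with $r=o(n)$, the ratio $3/2$ is a sharp phase transition.
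\end{abstract}

\begin{IEEEkeywords}
Affine matrix rank minimization problem, $TL_\alpha^\epsilon$ function, Equivalence, Generic measurements, Iterative thresholding algorithm, Phase transition.
\end{IEEEkeywords}

\section{Introduction}

Many recovery problems in control, statistics and imaging take the form
\[
(\mathrm{AMRM})\qquad \min_{X\in\R^{m\times n}}\ \rank(X)\quad\text{s.t.}\quad \A(X)=b,
\]
where $\A:\R^{m\times n}\to\R^d$ is linear. We take $1\le r<m\le n$. Matrices of rank $r$ have $N=r(m+n-r)$ degrees of freedom, and $fr=d/N$ is the freedom ratio. We are interested in the range $fr>1$.

Since (AMRM) is NP-hard, the rank is replaced by the nuclear norm or by a nonconvex function of the singular values. The standard guarantees rest on the restricted isometry property (RIP) \cite{RFP} or on null space conditions \cite{YS,Fou}. They recover every matrix of rank at most $r$ as a unique minimizer, so they require $\A$ to be injective on these matrices. A generic $\A$ is injective when $d\ge 2r(m+n-2r)$ \cite{ENP}, and this count is optimal over the complex field \cite{Xu}. For $r\ll m$ it means $fr\approx2$.

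A surrogate can, however, solve (AMRM) without injectivity. For vectors, $\ell_p$ minimization with small $p$ finds a sparsest solution of any given system \cite{PYL}. For matrices, Bi and Pan \cite{BP} derive exact penalties from a calmness assumption. Liu, Bi and Pan \cite{LBP} show under mild conditions that surrogates such as SCAD, which are constant for large arguments, are exact. A strictly increasing surrogate behaves differently, because it can profit from lowering the large singular values at the price of creating small ones.

Cui et al.\ \cite{Cui} introduced a strictly increasing surrogate whose behavior at the origin is decoupled from its convergence to the rank. It is the case $p=1/2$ of
\begin{equation}\label{phi}
F(X)=\sum_{i=1}^m\varphi(\sigma_i(X)),\qquad
\varphi(t)=\frac{t^p}{(t+\epsilon)^{p-\alpha}},\qquad 0<p\le1,\quad 0\le\alpha<1,\quad\epsilon>0.
\end{equation}
The choice $p=1$, $\alpha=0$ gives the transformed Schatten-1 penalty \cite{ZYX} up to a factor, and $\alpha=p$ gives the Schatten-$p$ penalty. The associated problem is
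\[
(\mathrm{TLAMRM})\qquad \min_{X\in\R^{m\times n}}\ F(X)\quad\text{s.t.}\quad\A(X)=b .
\]
For each fixed $p$, $F(X)\to\rank(X)$ as $(\alpha,\epsilon)\to0$. The equivalence theorem stated in \cite{Cui} assumes an RIP, and it does not explain what is gained by fixing $p=1/2$. We use the following notion to answer this question.

\begin{definition}
The map $\A$ is \emph{$p$-exact at $b$} if there is $\delta>0$ such that, for all $0\le\alpha\le\delta$ and $0<\epsilon\le\delta$, (TLAMRM) has a minimizer and every minimizer solves (AMRM). It is \emph{$(r,p)$-exact} if it is $p$-exact at $\A(X)$ for every $X$ of rank at most $r$. The number $\delta$ may depend on $b$.
\end{definition}

Put
\begin{equation}\label{dk}
d_1=2r(m+n-2r),\qquad d_k=N+\Big\lfloor\frac{N-1}{k}\Big\rfloor\quad(k\ge2).
\end{equation}
We prove that a generic $\A$ with $d>N$ is $(r,p)$-exact if and only if $d\ge d_{\lfloor1/p\rfloor}$, under the size conditions of Theorem~\ref{thm2}. For the function of \cite{Cui} these conditions reduce to $3r\le m$, and the threshold is $d_2=\lfloor(3N-1)/2\rfloor$. Thus $1/2$ is the largest exponent that lowers the threshold below the injectivity count.

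The sufficiency proof uses a H\"older error bound at \emph{every} low-rank matrix. For arbitrary $\A$, the exponent of Chen, Sun and Zhang \cite{CSZ} is exponentially small in the dimensions. For generic projections, Bara\'nski, Gutman and \'Spiewak \cite{BGS} give pointwise H\"older bounds at almost every point, whereas our question is decided by the exceptional points. We adapt a mechanism of Mather \cite{Mat}, in the form used by Beheshti and Eisenbud \cite{BE}: the constants in an obstruction module are stable under multiplication by linear forms. For necessity, we must show that the singularities permitted by a dimension count really occur on the real determinantal variety. This is not automatic: $d_1$ is smaller than the predicted value $2N-1$.

Section~\ref{s2} collects the notation and the geometric lemmas. Section~\ref{s3} determines the threshold for equivalence. Section~\ref{s4} treats the thresholding algorithm of \cite{Cui}. Section~\ref{s5} proves the Gaussian phase transition, and Section~\ref{s6} concludes.

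\section{Notions and preliminary results}\label{s2}

\subsection{Notions}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norm. The matrices of rank $s$ form an analytic manifold $\M_s$ of dimension $N_s=s(m+n-s)$, with tangent space $T_X$ at $X$. A property is \emph{generic} if it holds outside a semialgebraic set of lower dimension. We use the basic facts on semialgebraic sets from \cite{BCR}: stability under projection, stratification, analytic curve selection, and $\dim(\overline S\setminus S)<\dim S$. The \emph{order} of a power series is the least exponent with a nonzero coefficient. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Preliminary results}

\begin{lemma}\label{count}
Let $\mathcal V_y$, $y\in S$, be a semialgebraic family of subspaces of codimension at least $\nu$ in a finite-dimensional space $\mathcal V$. If $\dim S<\nu$, a generic element of $\mathcal V$ lies in no $\mathcal V_y$. The same holds if $S$ is a cone without the origin, $\dim S\le\nu$, and $\mathcal V_y$ is constant along rays.
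\end{lemma}

\begin{proof}
The set $\{(y,v):v\in\mathcal V_y\}$ has dimension less than $\dim\mathcal V$. For a cone, intersect $S$ with the unit sphere first.
\end{proof}

\begin{lemma}\label{module}
Let $R=\R[t]/(t^e)$, $U\in R^{m\times s}$ and $V\in R^{n\times s}$, with $U(0)$ and $V(0)$ of rank $s$. Then
\[
\T=\{\dot UV^\top+U\dot V^\top:\ \dot U\in R^{m\times s},\ \dot V\in R^{n\times s}\}
\]
is a free $R$-module of rank $N_s$.
\end{lemma}

\begin{proof}
Complete $U$ and $V$ to invertible matrices over $R$. In the resulting bases, $\T$ consists of the matrices whose lower right $(m-s)\times(n-s)$ block is zero.
\end{proof}

\begin{lemma}\label{holder}
Let $k\ge1$ be an integer with $kd>(k+1)(N-1)$. For a generic $\A$, every $X_0\in\M_s$ with $1\le s\le r$ admits $c>0$ such that
\begin{equation}\label{eb}
\|\A(X-X_0)\|\ge c\,\|X-X_0\|^k\qquad\text{for all }X\in\M_s\text{ near }X_0 .
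\end{equation}
\end{lemma}

\begin{proof}
We have $d\ge N$. By Lemma~\ref{count}, we may assume that $\ker\A$ contains no nonzero matrix of rank at most $r$.

Suppose that \eqref{eb} fails at $X_0$. Curve selection gives an analytic arc $X(t)$ in $\M_s$ such that $X(t)-X_0$ has a finite order $q\ge1$ and $\A(X(t)-X_0)$ has order greater than $kq$. An invertible $s\times s$ submatrix of $X_0$ gives an analytic factorization $X(t)=U(t)V(t)^\top$.

Let $R=\R[t]/(t^{kq+1})$. Let $\mathcal I_q$ be the semialgebraic set of triples $(\A,U,V)$, with $U,V$ as in Lemma~\ref{module}, such that $X=UV^\top$ satisfies
\[
\operatorname{ord}(X-X(0))=q,\qquad \A(X)=\A(X(0))\ne0\quad\text{in }R^d .
\]
The maps for which the lemma fails form a semialgebraic set. It therefore suffices to show that each $\mathcal I_q$ projects to a null set of maps.

Suppose not. By Sard's theorem, the projection is a submersion at some point $(\A,U,V)$ of some stratum. Differentiating the defining equation there shows that, for every real linear map $\mathcal B:\R^{m\times n}\to\R^d$, some $\dot X\in\T$ satisfies
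\begin{equation}\label{deform}
\mathcal B(X-X(0))=\A(\dot X(0))-\A(\dot X).
\end{equation}
Let $\mathcal Q=R^d/\A(\T)$, and let $L\subset\mathcal Q$ be the image of the constant vectors $\R^d$. The nonzero constant vector $\A(X)$ belongs to $\A(\T)$, so $\dim L\le d-1$.

Choose a linear form $\ell$ such that $z=\ell(X-X(0))$ has order $q$. Taking $\mathcal B=\ell(\cdot)y$ with $y\in\R^d$ in \eqref{deform} gives $zL\subset L$. Since $L+t\mathcal Q=\mathcal Q$, the space $z^jL$ maps onto $t^{jq}\mathcal Q/t^{jq+1}\mathcal Q$, and its subspace $z^{j+1}L$ maps to zero. Hence
\begin{equation}\label{layers}
d-1\ \ge\ \sum_{j=0}^k\dim\big(t^{jq}\mathcal Q/t^{jq+1}\mathcal Q\big).
\end{equation}

By the Smith normal form, there are bases $(E_i)$ of $\T$ and $(f_i)$ of $R^d$ with $\A(E_i)=t^{e_i}f_i$ for $i\le N_s$, where $0\le e_i\le kq+1$. The $j$th term in \eqref{layers} equals $d-N_s+\#\{i:e_i>jq\}$.

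Take polynomial representatives of $U$ and $V$. The derivative $X'=U'V^\top+UV'^\top\in\T$ has order $q-1$, and $\A(X')\equiv0\pmod{t^{kq}}$. Some coordinate of $X'$ in the basis $(E_i)$ has order at most $q-1$, and the corresponding $e_i$ is at least $(k-1)q+1$. Thus \eqref{layers} gives
\[
d-1\ge(k+1)(d-N_s)+k,
\]
that is, $kd\le(k+1)(N_s-1)$. This contradicts the hypothesis.
\end{proof}

We now describe the obstruction to \eqref{eb}.

\begin{definition}\label{arc}
Let $(k+1)r\le m$. A \emph{$k$-arc} is a pair $U(t)=\sum_{i=0}^kt^iU_i$, $V(t)=\sum_{i=0}^kt^iV_i$, with $U_i\in\R^{m\times r}$ and $V_i\in\R^{n\times r}$, such that $[U_0,\dots,U_k]$ and $[V_0,\dots,V_k]$ have full column rank. Write
\[
\gamma(t)=U(t)V(t)^\top=\sum_{j=0}^{2k}t^jX_j,\qquad W=\operatorname{span}(X_1,\dots,X_k).
\]
The arc is \emph{positive} if the symmetric part of $P^\top X_1Q$ is positive definite, where $X_0=P\Sigma Q^\top$ is a thin singular value decomposition. The map $\A$ \emph{annihilates} the arc if $\A(W)=0$.

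We call $X_0$ a \emph{$k$-cusp} of $\A$ if it is the base point of a positive $k$-arc that is annihilated by $\A$ and satisfies:
\begin{itemize}
\item[(a)] $X_0$ is the only matrix of rank at most $r$ with $\A(X)=\A(X_0)$;
\item[(b)] $\ker\A\cap(T_{X_0}+\R X_{k+1})=\R X_1$.
\end{itemize}
\end{definition}

Positivity is an open condition and does not depend on the decomposition chosen. Positive arcs exist: take orthonormal columns and replace $U_1$ by $U_1+\beta U_0$ with $\beta>0$.

Invertible row and column operations put any $k$-arc into the following \emph{normal form}. Divide the leading $(k+1)r\times(k+1)r$ submatrix into $r\times r$ blocks indexed by $0\le a,a'\le k$. Then $X_j$ has $I_r$ in the blocks with $a+a'=j$ and zeros elsewhere. The space $T_{X_0}$ consists of the matrices supported on the first $r$ rows and the first $r$ columns.

\begin{lemma}\label{upgrade}
Let $d>N$. Outside a semialgebraic set of lower dimension, every map that annihilates a positive $k$-arc has a $k$-cusp.
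\end{lemma}

\begin{proof}
Fix a positive arc and use its normal form. A matrix $X_0+\sum_{j=1}^Jc_jX_j$ with $1\le J\le k$ and $c_J\neq0$ is block antitriangular of rank $(J+1)r$. Hence the set $\{Y-X_0:\rank Y\le r,\ Y\ne X_0\}$, of dimension $N<d$, is disjoint from $W$. Inspection of the blocks $(1,j-1)$, $2\le j\le k$, gives
\[
W\cap(T_{X_0}+\R X_{k+1})=\R X_1,
\]
and $\dim(T_{X_0}+\R X_{k+1})=N+1\le d$. By Lemma~\ref{count}, (a) and (b) hold for a generic map among those vanishing on $W$.

Consequently, every map that annihilates a positive arc lies in the closure of the semialgebraic set $S$ of maps having a $k$-cusp. The lemma follows from $\dim(\overline S\setminus S)<\dim S$.
\end{proof}

\begin{lemma}\label{open}
Suppose that $(k+1)r\le m$, $m+n>(k^3-k^2+1)r$ and $d<d_k$. Then the set of maps annihilating a positive $k$-arc has nonempty interior.
\end{lemma}

\begin{proof}
Fix a positive arc, let $R=\R[t]/(t^{k+1})$, and write elements of $\T$ as $\dot X=\sum_jt^j\dot X_j$. By the implicit function theorem, it is enough to find $\A$ with $\A(W)=0$ for which
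\[
\Theta_\A:\T\to(\R^d)^k,\qquad \dot X\mapsto(\A(\dot X_1),\dots,\A(\dot X_k))
\]
is surjective. We may use the normal form.

For $J\le k$, the space $\{\dot X_J:\dot X\in\T\}$ consists of the matrices supported on the first $(J+1)r$ rows and the first $(J+1)r$ columns. Its dimension is
\begin{equation}\label{osc}
(J+1)N-J(J+1)r^2 .
\end{equation}
If $k=J=1$, this equals $d_1>d$, and $\dim W=1$, so a suitable $\A$ exists. Assume from now on that $k\ge2$.

\emph{Step 1: the space $\mathcal K=\{\dot X\in\T:\dot X_1,\dots,\dot X_k\in W\}$ has dimension at most $k+1$.}
Write $\dot X\in\mathcal K$ as $Z+\sum_{l=1}^kc_l(t)X_l$, with $Z\in T_{X_0}$ and $c_l\in tR$. Put $c_l=0$ for $l>k$. It suffices to show that $c_1=0$ and $\operatorname{tr}Z^{00}=0$ imply $\dot X=0$, where superscripts denote blocks.

In a row outside the leading submatrix, the part in block column $1$ is $t$ times the part in block column $0$. Both are constant, so the row vanishes. The same holds for columns. Inside the leading submatrix, every element of $\T$ satisfies
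\[
\dot X^{aa'}=t^{a'}\dot X^{a0}+t^a\dot X^{0a'}-t^{a+a'}\dot X^{00}.
\]
For $a=a'=1$ this reads $c_2I=t(Z^{10}+Z^{01})-t^2Z^{00}$. Thus $Z^{00}$ is a scalar matrix, and hence zero. For $a'=1$ we obtain
\[
c_{a+1}I=tc_aI+tZ^{a0}+t^aZ^{01}\qquad(1\le a\le k).
\]
Since $c_1=c_{k+1}=0$, this recurrence gives
\[
\sum_{a=1}^kt^{k+1-a}Z^{a0}+kt^kZ^{01}=0 .
\]
Therefore $Z^{a0}=0$ for $a\ge2$, and $Z^{10}+kZ^{01}=0$. Symmetrically, $Z^{0a}=0$ for $a\ge2$, and $Z^{01}+kZ^{10}=0$. As $k\ge2$, we get $Z=0$, and then all $c_l$ vanish.

\emph{Step 2: for a generic $\A$ vanishing on $W$, every nonzero $y=(y_1,\dots,y_k)$ orthogonal to the range of $\Theta_\A$ has linearly independent components.}
Fix $y\neq0$ with dependent components, and let $J$ be the largest index with $y_J\neq0$. Choose a coordinate $\ell$ with $(y_J)_\ell\ne0$. The matrix $\sum_j(y_j)_\ell\dot X_j$ is the coefficient of $t^J$ in
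\[
\Big(\sum_{j=1}^J(y_j)_\ell\,t^{J-j}\Big)\dot X,
\]
and the factor in parentheses is a unit of $R$. By \eqref{osc}, orthogonality to $y$ therefore imposes at least
\[
\nu_J=(J+1)N-J(J+1)r^2-k
\]
independent linear conditions on the maps vanishing on $W$. These vectors $y$ form a cone of dimension at most $Jd$ if $J<k$, and at most $(k-1)(d+1)$ if $J=k$.

Put $\omega=(N-1)/k$. The hypotheses give $d\le(k+1)\omega$ and $\omega\ge k(k-1)r^2$. For $J<k$,
\[
\nu_J-Jd\ge(k-J)\omega-J(J+1)r^2-(k-J-1)\ge(k-J-1)(\omega-1)\ge0 .
\]
For $J=k$,
\[
\nu_k-(k-1)(d+1)\ge(k+1)(\omega-kr^2)-(k-2)\ge0 .
\]
Lemma~\ref{count} proves the claim.

\emph{Step 3: surjectivity.}
Choose $\A$ as in Step 2 such that $\Theta_\A$ has maximal rank among maps vanishing on $W$. Suppose that some $y\ne0$ is orthogonal to its range. Then
\[
\dim\ker\Theta_\A>(k+1)N-kd\ge k+1,
\]
so Step 1 gives $\dot X\in\ker\Theta_\A\setminus\mathcal K$. The $y_j$ are independent, and some $\dot X_j$ with $j\ge1$ is not in $W$. Hence there is $\mathcal B$ with $\mathcal B(W)=0$ and $\langle y,\Theta_{\mathcal B}\dot X\rangle\ne0$. Thus $\Theta_{\mathcal B}$ sends a kernel vector of $\Theta_\A$ outside the range of $\Theta_\A$. It follows that $\Theta_\A+\theta\Theta_{\mathcal B}$ has larger rank for small $\theta\neq0$, a contradiction.
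\end{proof}

\section{Equivalence between the problems (AMRM) and (TLAMRM)}\label{s3}

We first convert the error bound into exactness, following the usual exact penalty principle (compare \cite{BP}). Note that
\begin{equation}\label{der}
\varphi'(t)=t^{p-1}(t+\epsilon)^{\alpha-p-1}(p\epsilon+\alpha t)>0\qquad(t>0).
\end{equation}
As $(\alpha,\epsilon)\to0$, we have $\varphi\to1$ and $\varphi'\to0$ uniformly on compact subsets of $(0,\infty)$.

\begin{lemma}\label{exact}
Let (AMRM) have optimal value $s$, with $1\le s\le r$. Suppose that $\ker\A$ contains no nonzero matrix of rank at most $s$, and that \eqref{eb} holds at every solution, with $k\le1/p$. Then $\A$ is $p$-exact at $b$.
\end{lemma}

\begin{proof}
By compactness, $\|\A(Y)\|\ge c\|Y\|$ whenever $\rank Y\le s$. So the solution set $\mathcal S$ of (AMRM) is compact. We show that, for small parameters, $F(X)>\min_{\mathcal S}F$ for every feasible $X\notin\mathcal S$.

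Otherwise there are parameters $(\alpha_j,\epsilon_j)\to0$, with associated functions $\varphi_j,F_j$, and feasible $Y_j\notin\mathcal S$ such that $F_j(Y_j)\le\min_{\mathcal S}F_j$. The right side tends to $s$. Put $\tau_j=\sigma_{s+1}(Y_j)>0$. Since $F_j(Y_j)\ge(s+1)\varphi_j(\tau_j)$, we have $\tau_j\to0$.

Let $\bar Y_j$ be a best rank-$s$ approximation of $Y_j$. Then $\|\A(\bar Y_j)-b\|\le C\tau_j$. Along a subsequence, $\bar Y_j$ converges to some $X_0\in\mathcal S$, and \eqref{eb} gives $\|\bar Y_j-X_0\|\le C\tau_j^{1/k}$.

For large $j$ we have $\tau_j+\epsilon_j\le1$ and $\alpha_j\le p$, so $\varphi_j(\tau_j)\ge\tau_j^p\ge\tau_j^{1/k}$. The Lipschitz constant of $\varphi_j$ on $[\sigma_s(X_0)/2,2\sigma_1(X_0)]$ tends to zero. Therefore
\[
F_j(Y_j)-F_j(X_0)\ge\tau_j^{1/k}-o(\tau_j^{1/k})>0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm1}
Let $k=\lfloor1/p\rfloor$, and assume $2r\le m$ if $k=1$. If $d\ge d_k$, then a generic $\A$ is $(r,p)$-exact.
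\end{theorem}

\begin{proof}
The case $b=0$ is trivial. For $k\ge2$, the inequality $d\ge d_k$ is equivalent to $kd>(k+1)(N-1)$. Lemmas~\ref{count} and~\ref{holder} then supply the hypotheses of Lemma~\ref{exact}.

For $k=1$, Lemma~\ref{count} shows that a generic kernel contains no nonzero matrix of rank at most $2r$. By compactness, \eqref{eb} holds with exponent $1$, and Lemma~\ref{exact} applies again.
\end{proof}

At a cusp, no choice of $\alpha$ and $\epsilon$ restores equivalence.

\begin{lemma}\label{fail}
Let $X_0$ be a $k$-cusp of $\A$, let $b=\A(X_0)$, and let $p>1/(k+1)$. Then $X_0$ is the unique solution of (AMRM), but it is not a local minimizer of (TLAMRM) for any $\alpha\in[0,1)$ and $\epsilon>0$.
\end{lemma}

\begin{proof}
Uniqueness is property (a). The curve $Y(t)=\sum_{j=0}^kt^jX_j$ is feasible and differs from $\gamma(t)$ by $O(|t|^{k+1})$. Its singular values after the $r$th thus contribute $O(|t|^{p(k+1)})=o(|t|)$ to $F$.

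The function $\sum_{i\le r}\varphi(\sigma_i(X))$ is differentiable at $X_0=P\Sigma Q^\top$, with gradient $P\varphi'(\Sigma)Q^\top$ (see \cite{LS}). Hence
\[
F(Y(t))=F(X_0)+t\sum_{i=1}^r\varphi'(\sigma_i(X_0))(P^\top X_1Q)_{ii}+o(|t|).
\]
The sum is positive by \eqref{der} and positivity of the arc. So $F(Y(t))<F(X_0)$ for small $t<0$.
\end{proof}

\begin{theorem}\label{thm2}
Let $k=\lfloor1/p\rfloor$, and suppose that
\begin{equation}\label{size}
(k+1)r\le m,\qquad m+n>(k^3-k^2+1)r .
\end{equation}
If $N<d<d_k$, there is a nonempty open set of maps having a $k$-cusp. For each such map there is a right-hand side with minimum rank $r$ at which no minimizer of (TLAMRM) solves (AMRM), whatever $\alpha$ and $\epsilon$ are.

Consequently, for $d>N$, a generic $\A$ is $(r,p)$-exact if and only if $d\ge d_k$. In particular, when $3r\le m$, a generic $\A$ with $d>N$ is $(r,1/2)$-exact if and only if
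\[
d\ge\Big\lfloor\frac{3N-1}{2}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{open} and~\ref{upgrade} give the open set, after removal of a closed set of lower dimension. Lemma~\ref{fail} gives the failure, and Theorem~\ref{thm1} gives the converse. For $k\le2$, the second inequality in \eqref{size} follows from the first.
\end{proof}

\begin{remark}
For $m=n=200$ and $r=22$, one of the sizes used in \cite{Cui}, we have $N=8316$, $d_2=12473$ and $d_1=15664$. In general, if $3r\le m$ and $d_2\le d<d_1$, an open set of maps is $(r,1/2)$-exact but not $(r,p)$-exact for any $p>1/2$. These maps have a matrix $X_1$ of rank $2r$ in their kernel, so no uniform recovery theorem applies to them. The proof of Lemma~\ref{fail} with $k=1$ shows that the logarithmic and Laplace penalties also fail for them.
\end{remark}

\begin{remark}
The thresholds concern all right-hand sides simultaneously. Suppose instead that $X_0\in\M_r$ is fixed before $\A$ is drawn and that $d>N$. By Lemma~\ref{count}, $X_0$ is generically the unique solution, as in \cite{ENP}, and $\ker\A$ meets neither $T_{X_0}$ nor the matrices of rank at most $r$ outside the origin. Lemma~\ref{exact} with $k=1$ then gives $p$-exactness at $\A(X_0)$ for every $p\le1$. There is thus no conflict with the recovery of individual matrices near $fr=1$ reported in \cite{Cui}.
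\end{remark}

\section{The iterative thresholding algorithm at degenerate solutions}\label{s4}

We now show that $d_2$ also governs the TLIHT algorithm of \cite{Cui}. Earlier convergence results for adaptive thresholding assume an RIP-type condition \cite{WZ}, and the local analysis of hard thresholding in \cite{VCR} concerns linear convergence. Here $\A$ need not even be injective on the tangent space at the solution.

Let $h_\lambda(y)$ be the minimizer of $(x-y)^2+\lambda\sqrt x$ over $x\ge0$, taken to be zero in case of a tie. By \cite{XC}, it vanishes for $y\le\frac{\sqrt[3]{54}}4\lambda^{2/3}$. For larger $y$, the value $x=h_\lambda(y)$ satisfies $2y/3\le x\le y$ and $y-x=\lambda/(4\sqrt x)$.

Fix $0<\mu<\|\A\|_2^{-2}$. Given $X$, compute the singular value decomposition
\[
B=X+\mu\A^*(b-\A(X))=\sum_{i=1}^my_iu_iv_i^\top .
\]
With the adaptive regularization parameter of \cite[(43)--(44)]{Cui}, the next iterate is
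\begin{equation}\label{tliht}
X^+=\sum_{i=1}^mh_{\lambda_i}(y_i)\,u_iv_i^\top,\qquad
\lambda_i=\frac{\sqrt{96}}9\,y_{r+1}^{3/2}\Big(\frac{\sigma_{r+1}(X)+\epsilon}{\sigma_i(X)+\epsilon}\Big)^{1/2-\alpha}.
\end{equation}
On rank-$r$ iterates, the rule for $\epsilon$ in \cite[(45)]{Cui} returns a fixed lower cutoff. We regard this cutoff as a parameter.

Let $X_0\in\M_r$ and $b=\A(X_0)$. For $X\in\M_r$ put
\[
\rho=\rho(X)=\|\A(X)-b\|,\qquad \A^*(\A(X)-b)=D=G+D^\perp,
\]
where $G\in T_X$ and $D^\perp\perp T_X$. Since the residual lies in the range of $\A$, we have $c\rho\le\|D\|\le C\rho$.

\begin{lemma}\label{step}
For $X\in\M_r$ near $X_0$, we have $X^+\in\M_r$, $y_{r+1}=\mu\|D^\perp\|_2+O(\rho^2)$, and
\begin{align}
X^+-X&=-\mu G-S+O(\rho\|G\|),\label{move}\\
\rho(X^+)^2&\le\rho^2-\frac\mu2\|G\|^2+\frac2\mu\|S\|^2 .\label{descent}
\end{align}
Here $S=\sum_{i\le r}s_iu_iv_i^\top$ with $c\,y_{r+1}^{3/2}\le s_i\le C\,y_{r+1}^{3/2}$. If $\alpha<1/2$, then $\|S\|\le C\epsilon^{1/2-\alpha}\rho^{3/2}$, where this constant and the neighborhood are independent of $\epsilon\in(0,1]$.
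\end{lemma}

\begin{proof}
For $i>r$, the threshold of $h_{\lambda_i}$ equals $y_{r+1}$, so these terms disappear. Since $y_{r+1}\le\mu\|D\|$ is small, the first $r$ terms survive, and each is reduced by
\[
s_i=\frac{\lambda_i}{4\sqrt{h_{\lambda_i}(y_i)}} .
\]
The bounds on $S$ follow from \eqref{tliht}. Thus $X^+=\Pi(B)-S$, where $\Pi$ is the nearest-point projection onto $\M_r$.

The map $\Pi$ is smooth near $X_0$. Its derivative at $X$ is the projection onto $T_X$, and $\Pi(X-\mu D^\perp)=X$. Hence
\[
\Pi(B)=X-\mu G+O(\rho\|G\|).
\]
This proves \eqref{move} and the formula for $y_{r+1}=\|B-\Pi(B)\|_2$.

Put $\Delta=X^+-X$. Both endpoints lie on $\M_r$, so $\langle D^\perp,\Delta\rangle=O(\rho\|\Delta\|^2)$. As $\|\A\|_2^2<1/\mu$, for small $\rho$ we obtain
\[
\rho(X^+)^2\le\rho^2+2\langle G,\Delta\rangle+\mu^{-1}\|\Delta\|^2
=\rho^2-\mu\|G\|^2+\mu^{-1}\|\Delta+\mu G\|^2 .
\]
Now \eqref{move} gives \eqref{descent}.
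\end{proof}

\begin{theorem}\label{thm3}
Let $\{X^j\}$ be generated by \eqref{tliht} with $b=\A(X_0)$.
\begin{itemize}
\item[i)] Let $d\ge d_2$, let $\A$ be generic, and let $0\le\alpha<1/2$. For every $X_0\in\M_r$ there is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $X^0\in\M_r$ is sufficiently close to $X_0$, then
\[
\|\A(X^j)-b\|=O(j^{-1}),\qquad\|X^j-X_0\|=O(j^{-1/2}).
\]
\item[ii)] Let $X_0$ be a $2$-cusp of $\A$. For every $\alpha\in[0,1)$ and $\epsilon>0$, there are a neighborhood $\mathcal U$ of $X_0$ in $\M_r$ and an open subset of $\M_r$ with $X_0$ in its closure, such that every orbit starting in this subset leaves $\mathcal U$.
\end{itemize}
If $3r\le m$ and $N<d<d_2$, case ii) occurs for a nonempty open set of maps.
\end{theorem}

\begin{proof}
i) The Bochnak--\L ojasiewicz inequality \cite{BL} states that an analytic function $f$ with $f(0)=0$ satisfies $\|x\|\,\|\nabla f(x)\|\ge c|f(x)|$ near $0$. Applying it to $\rho^2$ in an analytic chart of $\M_r$ gives $\|X-X_0\|\,\|G\|\ge c\rho^2$. Lemma~\ref{holder} gives $\|X-X_0\|\le C\rho^{1/2}$, and hence
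\[
\|G\|\ge c\rho^{3/2}.
\]
The shrinkage $S$ is at most of this same order, with the small factor $\epsilon^{1/2-\alpha}$. For sufficiently small $\epsilon$, \eqref{descent} therefore yields
\[
\rho(X^+)^2\le\rho^2-c\rho^3
\]
on a fixed neighborhood of $X_0$.

If $X$ is in this neighborhood and $\rho\le\rho_0$, then $\|X^+-X_0\|\le C\rho_0^{1/2}+C\rho_0$. For small $\rho_0$, the iterates thus remain in the neighborhood. As long as the residual is nonzero, its reciprocal increases by at least $c/2$ at each step. This proves the first rate, and the error bound proves the second.

ii) Let $\gamma$ be the arc of the cusp. For $X$ near $X_0$, let $\tau=\tau(X)$ be the parameter of the nearest point of the local curve $\gamma$, and put $Z=X-\gamma(\tau)$. The function $\tau$ is smooth, and $\nabla\tau(X)=\kappa(X)\gamma'(\tau)$ with $\kappa(X_0)=\|X_1\|^{-2}>0$.

For $X\in\M_r$, the vector $Z$ is a chord of $\M_r$ orthogonal to $\gamma'(\tau)$. Its distance from $T_{X_0}\cap X_1^\perp$ is therefore $o(\|Z\|)$ as $X\to X_0$. Moreover,
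\[
\A(X)-b=\A(Z+\tau^3X_3)+O(\tau^4).
\]
By (b), $\A$ is injective on $(T_{X_0}\cap X_1^\perp)\oplus\R X_3$. Hence
\begin{equation}\label{cubic}
\|Z\|+|\tau|^3\le C\rho .
\end{equation}

We have $\A(\gamma'(\tau))=O(\tau^2)$, and the component of $\gamma'(\tau)$ normal to $T_X$ is $O(\|Z\|)$. By \eqref{cubic},
\[
\langle\gamma'(\tau),G\rangle=\langle\A(\gamma'(\tau)),\A(X)-b\rangle-\langle\gamma'(\tau),D^\perp\rangle=O(\rho^{5/3}).
\]
As $X\to X_0$, every limit of a pair $(u_i,v_i)$ with $i\le r$ is a singular pair of $X_0$ for a nonzero singular value. Positivity of the arc thus gives $\langle\gamma'(\tau),S\rangle\ge c\,y_{r+1}^{3/2}$ near $X_0$. Using \eqref{move}, we obtain
\begin{equation}\label{drift}
\tau(X^+)\le\tau(X)-c\,y_{r+1}^{3/2}+C\rho^{5/3}.
\end{equation}

There are two cases.
\begin{itemize}
\item If $\|G\|\le\|D\|/2$, then $y_{r+1}\ge c\rho$, while \eqref{descent} gives $\rho(X^+)\le\rho+C\rho^2$.
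\item If $\|G\|>\|D\|/2$, then \eqref{descent} gives $\rho(X^+)\le(1-c)\rho$.
\end{itemize}
In both cases, \eqref{drift} shows that $\Phi=\tau+\rho$ satisfies
\[
\Phi(X^+)\le\Phi(X)-c\rho^{3/2}
\]
on a sufficiently small neighborhood $\mathcal U$.

The open set $\{X\in\mathcal U:\Phi(X)<0\}$ contains $\gamma(t)$ for all small $t<0$. Suppose that an orbit starting there stays in $\mathcal U$. Then $\tau(X^j)\le\Phi(X^0)<0$ for all $j$, so \eqref{cubic} bounds $\rho(X^j)$ away from zero. This forces $\Phi(X^j)\to-\infty$, which is impossible in $\mathcal U$.

The last assertion follows from Theorem~\ref{thm2}.
\end{proof}

\section{Gaussian measurements}\label{s5}

An open set of maps could have very small probability. We now show that, for large square matrices, failure below $fr=3/2$ is typical. We apply the second moment method to the zeros of a Gaussian field, as in the study of random polynomial systems \cite{Sub}. The main task is to bound the correlation between two rotated arcs.

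Let $m=n$. Take the $2$-arc in normal form and replace $U_1$ by $U_1+\beta U_0$. For $\beta>0$ this arc is positive. The elements of $W$ are the matrices $M\otimes I_r$, padded with zeros, where $M$ ranges over a plane $W_\beta\subset\R^{3\times3}$ independent of $r$. For $M\ne0$, put $w_j(M)=\sigma_j(M)^2/\|M\|^2$.

\begin{lemma}\label{weights}
There is $\beta>0$ such that $w_1(M)\le0.7$ for all nonzero $M\in W_\beta$, and some $M_*\in W_\beta$ has all three weights in $[0.33,0.34]$.
\end{lemma}

\begin{proof}
The plane $W_0$ consists of the symmetric matrices
\[
M=\begin{pmatrix}0&u&v\\u&v&0\\v&0&0\end{pmatrix}.
\]
For $u=0$ and $v\neq0$, all weights are $1/3$. In general, scale $M$ so that an eigenvalue of largest modulus is $1$. Then $|v|\le1$, and $\det(I-M)=0$ gives $u^2=1-v-v^2+v^3$. Hence
\[
\|M\|^2=2-2v+v^2+2v^3\ge1.47 .
\]
Indeed, the expression is at least $2$ on $[-1,0]$. On $[0,1]$, use $v^2\ge v-0.25$ and $2v^3\ge v-0.28$. Thus $w_1<0.69$ on $W_0$, and the lemma follows by continuity.
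\end{proof}

Fix this $\beta$ and an orthonormal basis $E_1,E_2$ of $W$. For $O,O'\in SO(n)$, let $K,K'$ be their leading $3r\times3r$ submatrices. Define
\[
\Gamma=\big(\langle E_i,OE_jO'^\top\rangle\big)_{i,j=1}^2,\qquad
\Lambda=-\log\det(I-K^\top K)-\log\det(I-K'^\top K').
\]

\begin{lemma}\label{corr}
We have $-\log\det(I-\Gamma^\top\Gamma)\le\Lambda/(3r)$.
\end{lemma}

\begin{proof}
We may assume $\Lambda<\infty$. Divide the decreasing sequence $\sigma_i(K)\sigma_i(K')$ into three consecutive groups of length $r$, with means $1>x_1\ge x_2\ge x_3\ge0$. The inequality $(1-a^2)(1-a'^2)\le(1-aa')^2$ and the arithmetic--geometric mean inequality give
\begin{equation}\label{means}
\prod_{j=1}^3(1-x_j)\ge e^{-\Lambda/(2r)} .
\end{equation}

Let $Y,Y'\in W$ have norm one, with weights $w_j,w'_j$, and regard them as $3r\times3r$ matrices. Horn's inequality for products \cite[Sec.~3.3]{HJ} gives
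\[
|\langle Y',KYK'^\top\rangle|\le\sum_i\sigma_i(Y')\sigma_i(K)\sigma_i(Y)\sigma_i(K')
=\sum_{j=1}^3\sqrt{w_jw_j'}\,x_j\le\Big(\sum_{j=1}^3w_jx_j^2\Big)^{1/2}.
\]
Consequently, with $w_j^*=w_j(M_*)$,
\[
\sigma_1(\Gamma)^2\le0.7x_1^2+0.3x_2^2,\qquad\sigma_2(\Gamma)^2\le\sum_jw_j^*x_j^2 .
\]
Putting $a_j=1-x_j^2$, we get
\[
\det(I-\Gamma^\top\Gamma)\ge H:=(0.7a_1+0.3a_2)\sum_jw_j^*a_j .
\]
By \eqref{means}, it remains to prove $H\ge\prod_j(1-x_j)^{2/3}$.

Suppose first that $x_1\le3/4$. The concave function $\log(1+x)+0.4\log(1-x)$ is nonnegative at $0$ and at $3/4$, so $a_j\ge(1-x_j)^{0.6}$. The weighted arithmetic--geometric mean inequality gives
\[
H\ge(a_1a_2a_3)^{1.04}\ge\prod_j(1-x_j)^{0.624}\ge\prod_j(1-x_j)^{2/3}.
\]

Suppose now that $x_1>3/4$, and put $g=\sqrt{a_1a_2}$. The first factor of $H$ is at least $0.91g$. The second is at least $0.33(2g+a_3)\ge0.78\,g^{1/3}a_3^{2/3}$. Therefore
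\[
H\ge0.7(a_1a_2a_3)^{2/3}\ge0.7\,(7/4)^{2/3}\prod_j(1-x_j)^{2/3},
\]
and $0.7\,(7/4)^{2/3}>1$.
\end{proof}

\begin{theorem}\label{thm4}
Let $m=n\to\infty$ and $r=o(n)$. Let $\A$ have independent standard Gaussian coefficients, and fix $0<\eta<1/2$.
\begin{itemize}
\item[i)] If $fr\ge3/2$, then $\A$ is $(r,1/2)$-exact with probability one.
\item[ii)] If $1<fr\le3/2-\eta$, then $\A$ has a $2$-cusp with probability tending to one. On this event $\A$ is not $(r,1/2)$-exact, and TLIHT has an unstable unique solution for all $\alpha$ and $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) follows from Theorem~\ref{thm1}. For ii), consider the field
\[
\xi(O,O')=\big(\A(OE_1O'^\top),\A(OE_2O'^\top)\big)\in\R^{2d}
\]
on $SO(n)\times SO(n)$. At a zero of $\xi$, the map $\A$ annihilates a rotated copy of our positive arc. By Lemmas~\ref{upgrade} and~\ref{fail} and Theorem~\ref{thm3}, it suffices to show that $\xi$ has a zero with probability tending to one.

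Each value of $\xi$ is a standard Gaussian vector. The joint density of $\xi(I,I)$ and $\xi(O,O')$ is at most $(2\pi)^{-2d}\det(I-\Gamma^\top\Gamma)^{-d/2}$. Let $Z_\theta$ be the Haar measure of $\{\|\xi\|\le\theta\}$, and let $v_\theta$ be the volume of the ball of radius $\theta$ in $\R^{2d}$. By invariance, as $\theta\to0$,
\[
\mathbb EZ_\theta\sim(2\pi)^{-d}v_\theta,\qquad
\mathbb EZ_\theta^2\le(2\pi)^{-2d}v_\theta^2\,\mathcal E,\qquad
\mathcal E=\mathbb E_{O,O'}\det(I-\Gamma^\top\Gamma)^{-d/2},
\]
where $O,O'$ are independent and Haar distributed. The Cauchy--Schwarz inequality and compactness give $\mathbb P(\xi\text{ has a zero})\ge1/\mathcal E$. We prove $\limsup\mathcal E\le1$ by splitting at $\Lambda=\delta r$, for a small fixed $\delta>0$.

\emph{The range $\Lambda>\delta r$.}
Since $d\le(3-2\eta)rn$, Lemma~\ref{corr} bounds the integrand by $\exp((1/2-\eta/3)n\Lambda)$. The variable $\det(I-K^\top K)$ has Wilks' distribution. That is, it is distributed as a product of $3r$ independent beta variables with parameters $a=(n-3r-i+1)/2$ and $3r/2$, for $1\le i\le3r$ \cite{And}.

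Put $h=(1/2-\eta/6)n$. For large $n$ we have $a-h\ge\eta n/12$. With $\psi$ the digamma function, the logarithm of the $(-h)$th moment of each factor is
\[
\int_0^{3r/2}\big(\psi(a+x)-\psi(a+x-h)\big)\,dx\le\frac{3r}{2}\,h\,\psi'(a-h)=O_\eta(r).
\]
Thus $\mathbb Ee^{h\Lambda}\le e^{O_\eta(r^2)}$. This range contributes at most $\exp(-\eta\delta rn/6+O_\eta(r^2))$, which tends to zero because $r=o(n)$.

\emph{The range $\Lambda\le\delta r$.}
Here Lemma~\ref{corr} gives $\|\Gamma\|_2^2\le\delta/3\le1/2$, so the integrand is at most $\exp(d\|\Gamma\|^2)$. Also $\|K'\|^2\le\Lambda\le\delta r$.

Condition on any $O'$ with $\|K'\|^2\le\delta r$. The entry $\Gamma_{ij}=\langle K,E_iK'E_j^\top\rangle$ is a centered linear function of $O$. Since $\|E_i\|_2\le r^{-1/2}$, its squared Lipschitz constant is at most $\delta/r$. A centered $L$-Lipschitz function on $SO(n)$ exceeds $u$ in absolute value with probability at most $2e^{-cnu^2/L^2}$ \cite[Ch.~5]{Mec}. Using $d\le3rn$, we obtain
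\[
\mathbb P\big(d\|\Gamma\|^2>u\mid O'\big)\le8e^{-cu/(12\delta)} .
\]
Integrating this tail shows that the range contributes at most $1+C\delta$, with an absolute constant $C$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\section{Conclusion}\label{s6}

The exponent of \eqref{phi} at the origin determines how many generic measurements are needed for equivalence with rank minimization at all right-hand sides. For the $TL_\alpha^\epsilon$ function the number is $\lfloor(3N-1)/2\rfloor$, strictly below the generic injectivity count when $3r\le m$. The same number separates local convergence of TLIHT at all rank-$r$ solutions from the possibility of unstable unique solutions. For Gaussian measurements it marks a phase transition.

Several limitations remain. The admissible parameters depend on $b$ and are not quantified, and the convergence theorem is local. Entrywise sampling is not covered, since it is not a generic map. For $k\ge3$, necessity uses the second condition in \eqref{size}. Failure with high probability is proved only for square matrices with $r=o(n)$.

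\end{document}
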